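# A Polylogarithmic Optimality Gap for Conflict-Free Self-Triggered LQG Control of Many Loops with Integrating Dynamics or Sufficient Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $s$ noisy linear processes with zero-order holds that share one channel with slots of length $1/(rs)$. Whenever a sensor transmits, its next slot must be booked irrevocably. We construct a randomized conflict-free controller and compare it with a relaxation that permits collisions and limits only the mean transmission rate. For large $s$, its total average quadratic cost exceeds the relaxed optimum by at most a power of $\log s$. Every state-independent schedule loses an amount proportional to $s$. The processes may all differ. They are taken from a compact family, are controllable from both input and noise, and have positive definite weights. The results hold for every $r>0$ if the processes are integrating, and in general when $r$ exceeds a threshold independent of $s$.

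## I. Introduction

A wireless network in a process plant may carry hundreds of control loops, although only one sensor can transmit at a time. Self-triggered control suits such a network, because each sensor learns when to wake next and can sleep until then. The early commitment has a cost. A promised slot cannot go to a loop that turns out to need it more, and a slot held back may never be used. This paper asks how small that cost can be made.

We adopt the architecture of Henriksson, Quevedo, Peters, Sandberg and Johansson [1]. At each sample, a central controller chooses an input to hold and books a free slot for the next sample. In [1], a predictive controller of this kind is proved conflict free and nominally stabilizing. It beats periodic sampling in most of the noisy simulations there. A design that accounts for the noise is left open, and the distance to the best joint control and scheduling policy is not determined.

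Our main contribution is to solve this joint problem up to a polylogarithmic additive term. We assume a compact family of processes that are controllable from input and noise, with positive definite weights. We also assume that the processes are integrating, as both examples in [1] are, or that the bandwidth per loop exceeds a fixed threshold. For a large number $s$ of loops, conflict avoidance and advance booking then cost the whole network at most $(\log s)^C$, out of a total cost of order $s$. All but a fraction $(\log s)^C/s$ of the slots are used. Under the same assumptions, every fixed schedule is worse by an amount of order $s$.

Earlier work on self-triggered control includes quadratic performance guarantees for one loop [2] and network protocols that serve announced demands [3], [4]. For event-triggered loops, [5] formulates a centralized mixed-integer program. In [6], a relaxed design is shown to be asymptotically optimal when the number of simultaneous transmissions grows with the number of loops.

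The closest quantitative results concern restless bandits and weakly coupled Markov decision processes, where pricing the shared resource is classical [7], [8]. For finite state spaces, the gap per subsystem is $O(s^{-1/2})$ under mild conditions [9], also when all subsystems differ [10]. It is exponentially small under attractor and nondegeneracy conditions [11], and gaps of order $1/s$ are the subject of [12]. In those models the resource is allocated when it is used. Here it is promised in advance, one slot at a time, to processes that may be unstable. We obtain a gap of $(\log s)^C/s$ per loop without any attractor or nondegeneracy condition.

As in [9], each real loop follows a simulated optimal loop. Three further ideas give the rate.

- The simulated loops share a clock whose speed follows the total demand, so demand fluctuations need almost no spare capacity.
- Requests are booked in a cascade, in which short waits fill the holes left by long ones. This is related in spirit to multiscale online matching [13] and multilevel hashing [14].
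- A reflection argument shows that the resulting timing errors cost only their square, even where the optimal policy is discontinuous.

Section II defines the problem. Sections III and IV treat a single loop. Section V gives the multiple loop algorithm and the main theorem. Section VI compares it with fixed schedules, and Section VII concludes.

## II. Self-Triggered Networked Control Architecture

Process $\ell\in\{1,\dots,s\}$ obeys
$$dx_\ell=(A_\ell x_\ell+B_\ell u_\ell)\,dt+E_\ell\,d\omega_\ell,\qquad x_\ell(0)=0, \tag{1}$$
where the $\omega_\ell$ are independent standard Brownian motions. The cost is
$$J=\limsup_{t\to\infty}\frac1t\sum_\ell\mathcal J_\ell[0,t],\qquad \mathcal J_\ell[t,t']=\mathbb E\int_t^{t'}\big(\|x_\ell\|^2_{Q_\ell}+\|u_\ell\|^2_{R_\ell}\big). \tag{2}$$

**Assumption 1.** The data $(A_\ell,B_\ell,E_\ell,Q_\ell,R_\ell)$ belong to a compact family $\mathcal F$ of bounded dimensions, independent of $s$. For every member, $(A,B)$ and $(A,E)$ are controllable, $0<Q$ and $0<R$.

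A process is *integrating* if $0$ is an eigenvalue of $A$, of any multiplicity, and all other eigenvalues have negative real part.

Slots occur at the multiples of $\Delta=1/(rs)$, so $r$ is the bandwidth per loop. At time $0$, and whenever $x_\ell$ is received, the controller chooses a wait $\tau\in\Delta\mathbb N^+$ and an input to hold until the next sample of that loop. We compare the infima of $J$ over three classes of policies.

- **Self-triggered policies, $J_{\rm st}$.** Decisions use the received samples and independent randomization. No slot may be booked twice.
- **Relaxed policies, $J_{\rm rel}$.** Any number of loops may share a slot, but the long-run expected number of samples per unit time is at most $rs$. A decision for loop $\ell$ may use the past of $\omega_\ell$, the entire paths of the other noises, and randomization. Infinite waits are allowed.
- **Fixed schedules, $J_{\rm fix}$.** These are relaxed policies with deterministic sampling instants.

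**Remark 1.** The relaxed class contains the self-triggered policies. It also contains every policy that decides slot by slot, from the received data, which sensor to poll. Indeed, given the other noises and the randomization, the next poll of loop $\ell$ is determined at its last sample.

Throughout, $s$ is large. Positive constants $c,C$ depend only on $\mathcal F$ and $r$, and $\Lambda$ denotes a quantity $(\log s)^C$. All three may change between occurrences. The Euclidean norm is $|\cdot|$.

## III. Single Loop Cost Function Minimization

We drop the loop index and charge a price $\alpha$ for each sample.

**Definition 1.** Let
$$A^{(\tau)}=e^{A\tau},\quad B^{(\tau)}=\int_0^\tau e^{At}B\,dt,\quad W^{(\tau)}=\int_0^\tau e^{At}EE^Te^{A^Tt}dt,$$
and $S^{(\tau)}=(W^{(\tau)})^{1/2}$. Let $g(x,u,\tau)$ be the expected running cost of holding $u$ for time $\tau$ from state $x$.

The next sample is
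$$x^+=A^{(\tau)}x+B^{(\tau)}u+S^{(\tau)}Z, \tag{3}$$
where the *innovation* $Z$ is standard normal. For bounded $\tau$ and state dimension $n$,
$$c\tau(|x|^2+|u|^2)\le g\le C\tau(1+|x|^2+|u|^2),\qquad c\tau^{2n-1}I\le W^{(\tau)}\le C\tau I. \tag{4}$$
The lower bound on $W^{(\tau)}$ follows from controllability by expanding $e^{At}E$ to order $n-1$.

The restriction on $r$ enters only through the following lemma.

**Lemma 1.** Under Assumption 1 there is $r_0=r_0(\mathcal F)$, with $r_0=0$ if all members of $\mathcal F$ are integrating, such that the following holds. For each $r>r_0$ there are constants $\gamma\ge1/r$ and $\alpha_+>0$ for which every member has these properties.

(a) There are a gain $K$ with $|K|\le C$ and a norm with $c|x|\le|x|_*\le C|x|$ such that
$$|(A^{(\tau)}-B^{(\tau)}K)x|_*\le e^{-c\tau}|x|_*,\qquad 0<\tau\le7\gamma.$$

(b) Any hold of length $\tau>\gamma$ can be modified, using $k\ge1$ extra samples at slots in $[\tau-\gamma,\tau)$, so that the law of $x^+$ is unchanged and the expected running cost falls by at least $k\alpha_++c$.

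(c) Some stabilizing periodic controller, with period $h\in\Delta\mathbb N^+$, has average running cost at most $\alpha_+(r-1/h)$.

*Proof.* See Appendix A.

From now on $r>r_0$. A constant $\alpha_-\in(0,\alpha_+)$ is chosen in Appendix D.

**Lemma 2.** For $\alpha\in[\alpha_-,\alpha_+]$ there are $\rho\in[0,C]$, a function $V\ge0$ and a measurable policy $(u^*,\tau^*)$ such that, with
$$G(x,u,\tau)=g(x,u,\tau)+\alpha-\rho\tau+\mathbb EV(x^+)-V(x), \tag{5}$$
the following hold.

(a) $G\ge0$ for all $\tau\in\Delta\mathbb N^+$, $G\ge c\tau$ if also $\tau>\gamma$, and $G(x,u^*(x),\tau^*(x))=0$.

(b) $f=\sqrt{1+V}$ is $C$-Lipschitz, and $c(1+|x|)\le f(x)\le C(1+|x|)$.

(c) $c(1+|x|)^{-2}\le\tau^*(x)\le\gamma$ and $|u^*(x)|\le C(1+|x|)$.

(d) Under this policy, the chain (3) has an invariant law $\pi$ with $\int e^{c|x|}d\pi\le C$.

*Proof.* See Appendix B.

The sampling rate of this policy is $\lambda=1/\int\tau^*d\pi\le C$. Integrating $G=0$ gives $\rho=\lambda\int g\,d\pi+\alpha\lambda$.

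For any policy of finite cost and any slot time $t$, cut the last hold at $t$ and sum (5). If $n(t)$ counts the sampling instants $t_k\in[0,t)$, then
$$\mathcal J[0,t]+\alpha\mathbb En(t)=\rho t+V(x(0))-\mathbb EV(x(t))+\mathbb E\sum_{t_k<t}G_k. \tag{6}$$
We have $\mathbb E|x(t)|^2\le C(1+\mathcal J[t-1,t])$. Hence, if $J<\infty$, the terms $\mathbb EV_\ell(x_\ell(t))$ of all loops stay bounded along a common sequence $t\to\infty$. In particular, no policy has a priced average cost below $\rho$.

## IV. Analysis of Timing Errors

Put $M=(\log s)^2$ and $\sigma=c(1+M)^{-2}$, so that $\tau^*(x)\ge\sigma$ when $|x|\le M$.

The controller keeps a *virtual state* $\tilde x$ that follows the optimal policy exactly, with $\tilde u=u^*(\tilde x)$ and $\tilde\tau=\tau^*(\tilde x)$. The real loop uses
$$u=\tilde u-Ke,\qquad e=x-\tilde x,\qquad \tau=\tilde\tau+\delta, \tag{7}$$
where the network imposes the timing error $\delta$. At the next sample, the controller recovers $Z$ from (3) and uses the same $Z$ to compute $\tilde x^+$. Define
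$$D(\tilde x,x)=V(x)+V(2\tilde x-x)-2V(\tilde x).$$

**Lemma 3.** Let $|\tilde x|\le M$, $\delta\in\Delta\mathbb Z$ and $|\delta|\le\sigma/2$. Then, for every $e$,
$$|e^+|_*\le(1-c\sigma)|e|_*+\Lambda(1+|Z|)|\delta|, \tag{8}$$
$$G(x,u,\tau)\le\mathbb ED(\tilde x^+,x^+)-D(\tilde x,x)+\Lambda(|e|^2+\delta^2). \tag{9}$$

*Proof.* See Appendix C.

The terms in $D$ telescope. It is therefore enough to find a booking rule that wastes few slots and keeps the sum of squared timing errors small.

## V. Extension to Multiple Loops

### A. Cost Function

**Lemma 4.** There are $\alpha$ and prices $\alpha_\ell\in[\alpha,\alpha+1/s]$, all in $[\alpha_-,\alpha_+]$, such that $|\sum_\ell\lambda_\ell-rs|\le C$ and
$$J_{\rm rel}\ge\sum_\ell\rho_\ell-\alpha rs-r. \tag{10}$$

*Proof.* See Appendix D.

### B. Requests

With these prices, let $(\tilde x_{\ell,k})_{k\in\mathbb Z}$ be independent stationary optimal chains. *Request* $(\ell,k)$ has wait $\tilde\tau_{\ell,k}=\max\{\tau_\ell^*(\tilde x_{\ell,k}),\sigma\}$ and predecessor $(\ell,k-1)$. The *rate* of a class of requests is
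$$\sum_\ell\Pr\{(\ell,0)\text{ is in the class}\}/\mathbb E\tilde\tau_{\ell,0}.$$
By Lemmas 2(d) and 4, the total rate is $\mu=rs+O(1)$. Set
$$\mu_j=2^{-j}\mu,\qquad \epsilon_j=(\log s)\sqrt{\mu_j/\sigma},\qquad w_j=50\epsilon_j/\mu_j,\qquad b_j=6w_j. \tag{11}$$
Let $\kappa$ be the largest integer with $b_\kappa\le\sigma/(\log s)^2$. Then, for $0\le j\le\kappa$,
$$b_{j+1}=\sqrt2\,b_j,\quad \mu_jb_j^2\le\Lambda,\quad \log s\le\epsilon_j\le\mu_j,\quad \mu_\kappa\le\Lambda,\quad \kappa\le C\log s. \tag{12}$$

**Levels.** Order the requests by decreasing wait, breaking ties with independent uniform marks. Assign *levels* $0,\dots,\kappa-1$ by quantiles of this order, so that the requests of level at least $j$ have rate $\mu_j$. For $1\le j<\kappa$, let $q_j$ be a wait separating levels $j-1$ and $j$. Define the decreasing thresholds $\theta_j=q_j-15b_j$.

**Stages.** We move each wait away from the thresholds. Suppose that a request has level $j$ and its predecessor has level $j'$.

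- If $j'\le j+1$, put $\hat\tau=\tilde\tau-18b_j$.
- Otherwise, let $\hat\tau$ be the least number $\ge\tilde\tau$ at distance at least $2b_{j'}$ from every threshold.

The *stage* of the request is the number of thresholds exceeding $\hat\tau$.

**Virtual time.** Lay each loop's waits $\hat\tau$ end to end. Request $k$ then *starts* at $a_k$ and is *due* at $a_{k+1}=a_k+\hat\tau_k$. We use the time-stationary version [15], in which the law of the sequence is weighted by $\hat\tau_0$ and the origin is uniform in $[a_0,a_1)$. This weighting does not affect the innovations $Z_0,Z_1,\dots$.

Add a stage $\kappa$ of dummy requests, due at the multiples of $1/\mu_\kappa$ and never booked. Let $N_j(t)$ count the stage-$j$ requests due in $(-3\gamma,t]$, and let $\nu_j$ be their intensity. Put $T=s^2/r$.

**Lemma 5.**

(a) The stage of a request is at most its level. With levels $j,j'$ as above, $\hat\tau$ is at distance at least $b_j+b_{j'}$ from every threshold, and $|\hat\tau-\tilde\tau|\le18\kappa(b_j+b_{j'})=o(\sigma)$.

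(b) We have $\mu_j/5\le\nu_j\le2\mu_j$ and $|\sum_j\nu_j-rs|\le\Lambda\sqrt s$.

(c) With probability at least $1-e^{-c(\log s)^2}$, the virtual loops are *regular* in the following sense. For all $j$ and all $(t,t']\subset[-3\gamma,3T]$ of length at most $2\gamma$,
$$|N_j(t')-N_j(t)-\nu_j(t'-t)|\le\epsilon_j, \tag{13}$$
and at most $C\mu_j$ requests of level $j$ are due in $(t,t']$. Moreover, $|\tilde x_{\ell,k}|\le M$ for all $\ell$ and $1\le k\le s^3$.

*Proof.* See Appendix E.

### C. Multiple Loop Self-Triggered Control

Define
$$\Phi_j(t)=\sum_{i=j}^{\kappa}\big(N_i(t-2\gamma)+\lfloor2\gamma\nu_i\rfloor\big),\qquad \Psi_j=\Phi_j-N_j. \tag{14}$$
The nondecreasing function $\Phi_j$ forecasts the demand of stages $j$ and above from delayed counts. The function $\Phi_0$ is the common clock that converts virtual time into slots.

A *$j$-cell* is an interval $(t,t']$ with $t\in w_j\mathbb Z$ and $t'=t+w_j$. It owns the integers in $(\Phi_j(t),\Phi_j(t')]$, called *$j$-tickets*. Its stage-$j$ requests take the first of them. The others are renumbered to fill $(\Psi_j(t),\Psi_j(t')]$ and become $(j+1)$-tickets. A $0$-ticket is a slot. The next algorithm traces a ticket back to its slot, evaluating all counts from the requests known so far.

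**Algorithm 1 (Booking a request of stage $j$).**

1. Let $(t,t']$ be the $j$-cell containing the due time. If this is the $m$th stage-$j$ request booked in that cell, put $p=\Phi_j(t)+m$.
2. For $i=j-1,\dots,0$, search the $i$-cells contained in the $2w_i$-neighbourhood of the current cell for one with $\Psi_i(t)<p\le\Psi_i(t')$. Make it current and replace $p$ by $p+N_i(t')$. Reject the request if there is not exactly one such cell.
3. Return the slot at time $\Delta\big(\lceil3\gamma/\Delta\rceil+p-\Phi_0(0)\big)$.

The controller runs in epochs of length $T$, that is, of $s^3$ slots. Times are measured from the start of the epoch. Before the first epoch, loop $\ell$ is given input $0$ and slot $\ell$.

**Algorithm 2 (One epoch).**

1. *Start.* Draw each virtual loop afresh, up to and including $\tilde x_{\ell,1}$. Loop $\ell$ is sampled in slot $\ell$. Apply $u=-Kx$ and run Algorithm 1 for request $(\ell,0)$. Accept the slot if it is free and the wait lies in $[\gamma,5\gamma]$.
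2. *Tracking.* In the slot of request $(\ell,k-1)$, with $k\ge1$, obtain $\tilde x_{\ell,k}$, using the measured innovation if $k\ge2$. Request $(\ell,k)$ is now known, and Algorithm 1 is run for it. Accept if $|\tilde x_{\ell,k}|\le M$, the slot is free, and $|\delta|\le\sigma/2$. In that case apply (7), and call the sample a *tracking sample*.
3. *Stop.* Let $t_*$ be the earlier of the first rejection and $T-8\gamma$. From then on, a sampled loop $\ell$ receives $u=-Kx$ and the first future slot after $t_*+6\gamma$ whose number is congruent to $\ell$ modulo $s$.

**Remark 2.** When every wait up to a common period of at least $7\gamma/\Delta$ slots is allowed, the feasible set of [1, Theorem 4] consists of the free slots. Algorithm 2 thus uses the protocol of [1] and changes only the choice of input and feasible wait. A tracking sample needs one evaluation of a single loop policy and polylogarithmically many counter look-ups.

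### D. Schedulability

**Theorem 1.** Let Assumption 1 hold, let $r>r_0$, and let $s$ be large. Algorithm 2 never produces a conflict, and its waits lie in $[\sigma/2,7\gamma]$. In each epoch, with probability at least $1-e^{-c(\log s)^2}$:

- no request is rejected;
- at most $\Lambda T$ of the $rsT$ slots are unused;
- the sum of $\delta^2$ over all tracking samples is at most $\Lambda T$.

*Proof.* See Appendix F.

### E. Performance

**Theorem 2 (Main result).** Let Assumption 1 hold and let $r>r_0(\mathcal F)$, where $r_0=0$ if all members of $\mathcal F$ are integrating. There are $C$ and $s_0$, depending only on $\mathcal F$ and $r$, such that for any $s\ge s_0$ processes from $\mathcal F$ the cost $J_{\rm alg}$ of Algorithm 2 satisfies
$$J_{\rm rel}\le J_{\rm st}\le J_{\rm alg}\le J_{\rm rel}+(\log s)^C.$$

*Proof.* See Appendix G.

**Remark 3.** Each loop costs at least its continuous-time LQG optimum, so $J_{\rm rel}\ge cs$. The relative loss is therefore at most $\Lambda/s$. By Remark 1, the same bound holds against the optimal centralized polling policy.

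## VI. Comparison to Periodic Control

The simulations in [1] suggest that state-dependent sampling improves on periodic sampling at the same rate. The next theorem shows that an improvement persists on a fully loaded channel with conflicts forbidden. It holds against every fixed schedule, periodic or not.

**Theorem 3.** Under the assumptions of Theorem 2, there is $c>0$ such that, for all large $s$,
$$J_{\rm fix}\ge J_{\rm alg}+cs.$$

*Proof.* See Appendix H.

## VII. Conclusions

Under Assumption 1, with integrating processes or sufficient bandwidth per loop, joint scheduling and control of many loops reduces to priced single loop problems and a booking rule. The total loss is polylogarithmic in the number of loops, whereas that of any fixed schedule is linear.

The result is asymptotic. We have not optimized $C$ or $s_0$, and we do not bound the off-line work of solving the single loop problems. We also give no positive lower bound on $J_{\rm st}-J_{\rm rel}$. General processes with $r\le r_0$ remain open, since Lemma 1 may fail for them.

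## Appendix

Let $P>0$ solve the continuous-time algebraic Riccati equation, and put $K_c=R^{-1}B^TP\ne0$ and $J_c=\operatorname{tr}(E^TPE)$. Let $P_t>0$ be the deterministic optimal cost matrix for horizon $t$. By Jensen's inequality, $\mathcal J[0,t]\ge x^TP_tx$ for any policy started at $x$. Also $P_t\uparrow P$, uniformly on $\mathcal F$ by Dini's theorem.

### A. Proof of Lemma 1

**Modifying a hold.** We use a covariance steering construction, cf. [16]. Fix $t_1,t_2>0$ and a matrix-valued step function $F$ on $[0,t_2]$. Samples at $\tau-t_1-t_2$ and $\tau-t_2$ reveal the noise $\xi\sim\mathcal N(0,W)$ accumulated between them, where $W=W^{(t_1)}$. Add $F(t)\xi$ to the input during the last $t_2$ time units, with a sample at each breakpoint.

Let $\dot Y=AY+BF$ with $Y(0)=I$. The state is $Y(t)\xi$ plus a term that is independent of $\xi$ and unaffected by $F$. Hence the law of $x^+$ is unchanged if
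$$Y(t_2)WY(t_2)^T=e^{At_2}We^{A^Tt_2}. \tag{15}$$
The expected cost changes by $\Gamma(F)-\Gamma(0)$, where
$$\Gamma(F)=\int_0^{t_2}\operatorname{tr}\big[W(Y^TQY+F^TRF)\big]dt.$$

We use partitions fine enough that $F\mapsto Y(t_2)$ is onto. Since (15) makes $Y(t_2)$ invertible, its left side is then a submersion into the symmetric matrices at each solution. By the implicit function theorem, a strict saving persists under small changes of the data, of $t_1,t_2$ and of the breakpoints. We may therefore move all samples to slots, and obtain uniformity by a finite cover of $\mathcal F$.

**General processes.** We have $A^{(\tau)}-B^{(\tau)}K_c=I+\tau(A-BK_c)+O(\tau^2)$. Thus (a) holds for a small $\gamma$, with $K=K_c$ and $|x|_*^2=x^TPx$.

Take $t_1=t_2=\gamma/3$. Suppose that no step function satisfying (15) gives a saving. Then $F=0$ is a constrained minimizer. It has a unique symmetric Lagrange multiplier $\Pi$, which is consequently the same for all refinements of the partition. Stationarity gives $X(t)B=0$ on $[0,t_2]$, where
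$$-\dot X=Q+A^TX+XA,\qquad X(t_2)=\Pi.$$
As $X$ is symmetric, $0=-B^T\dot XB=B^TQB$. This is a contradiction.

So a uniform saving is possible with boundedly many samples, and (b) holds for a small $\alpha_+$. Neither $\gamma$ nor $\alpha_+$ depends on $r$. The gain $K$ with a period in $[\gamma/2,\gamma]$ has bounded cost. Hence (c) and $\gamma\ge1/r$ hold above some $r_0$.

**Integrating processes.** We first show that (a) holds for any $\gamma$, using the low-gain design of [17]. Let $(A_0,B_0)$ be the nilpotent part. Choose coordinates in which
$$\int_0^\infty e^{-\eta t}e^{-A_0t}B_0B_0^Te^{-A_0^Tt}dt=I.$$
Then $A_0+A_0^T=B_0B_0^T-\eta I$. From $\operatorname{tr}A_0=\operatorname{tr}A_0^2=0$ we get $B_0B_0^T=O(\eta)$ and $A_0=O(\eta)$. With gain $B_0^T$, the sampled closed loop has norm at most $1-\eta\tau/2+O(\eta^2\tau^2)$. This suffices when $\eta\gamma$ is small.

The stable part contracts in a Lyapunov norm and is driven through a coupling of size $O(\tau)$. Adding a small multiple of that norm proves (a). The property is open in the data, so it is uniform on $\mathcal F$.

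Given $r>0$, use such a gain with a period in $[2/r,3/r]$, and choose $\alpha_+$ so large that (c) holds.

For (b), let $Az=0$ with $z\neq0$. Choose a step input $v$ whose noise-free response $y$ moves from $0$ to $z$, rests there, and returns to $0$ at time $t_2$. Put
$$\psi=\int_0^{t_2}e^{A^Tt}Qy\,dt,\qquad a=\int_0^{t_2}(\|y\|_Q^2+\|v\|_R^2)\,dt.$$
For a long rest, $z^T\psi>0$. The function $F=-v\psi^T/a$ satisfies (15) and saves $\psi^TW^{(t_1)}\psi/a$. This tends to infinity with $t_1$, because $W^{(1)}>0$ and $z^Te^{A^Tt}\psi=z^T\psi$ for all $t$. The number of samples does not depend on $t_1$. Choose $t_1$ large, then $\gamma>\max\{1/r,t_1+t_2\}$ over a finite cover, and finally the gain in (a). ∎

### B. Proof of Lemma 2

We use the vanishing discount method. Restrict the waits to $\tau\le\gamma$, and let $V_\beta$ be the least value of $\mathbb E\sum_ke^{-\beta t_k}(g_k+\alpha)$ for $0<\beta\le1$. The costs are nonnegative, continuous and coercive in $u$. There are finitely many waits, and the kernel is weakly continuous. Hence the Bellman equation holds and has a measurable minimizer, which is optimal [18].

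Periodic use of $K$ shows that $V_\beta$ is finite and that $m_\beta=\inf V_\beta\le C/\beta$. Put $v_\beta=V_\beta-m_\beta$. Stopping the optimal policy at the first sample at or after $t$ gives
$$\mathbb E\sum_{t_k<t}e^{-\beta t_k}g_k\le v_\beta(x)+C(t+1). \tag{16}$$
Integrating against $ce^{-ct}dt$ yields $\mathbb E\sum_ke^{-(\beta+c)t_k}g_k\le v_\beta(x)+C$.

From $x+e$, use the waits of the optimal trajectory from $x$ and the inputs $u_k-Ke_k$, where $e_k$ is the difference of the two states. The controller can compute $e_k$ from the waits, and $|e_k|\le Ce^{-ct_k}|e|$. Each stage cost rises by at most $C\sqrt{g_k\tau_k}\,|e_k|+C\tau_k|e_k|^2$. By Cauchy–Schwarz,
$$v_\beta(x+e)\le v_\beta(x)+C\sqrt{1+v_\beta(x)}\,|e|+C|e|^2.$$
Thus $\sqrt{1+v_\beta}$ is $C$-Lipschitz. By (16) with $t=1$, $v_\beta(x)\ge c|x|^2-C$. Since $\inf v_\beta=0$, the bounds in (b) hold for $v_\beta$.

Along a sequence $\beta\to0$, we have $\beta m_\beta\to\rho$ and $v_\beta\to V$ locally uniformly. For fixed $x$ and $\Delta$ the minimizers stay bounded, so the Bellman equation passes to the limit. This gives (b) and $\min_{u,\tau\le\gamma}G=0$. Let $(u^*,\tau^*)$ be a measurable minimizer.

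For $\tau>\gamma$, sum (5) over the pieces provided by Lemma 1(b). All pieces but the first have length at most $\gamma$. Hence $G(x,u,\tau)\ge c+G(x,u,\tau')$ for some $\tau'\in[\tau-\gamma,\tau)$. Iterating proves (a).

For $\tau\le\gamma$, we have $V(x)-V(x^+)\le C(1+|x|)|x^+-x|$ and $\mathbb E|x^+-x|\le C(\tau|x|+\tau|u|+\sqrt\tau)$. With (4) and Young's inequality,
$$G(x,u,\tau)\ge\alpha_-/2+c\tau|u|^2-C\tau(1+|x|)^2. \tag{17}$$
Setting $G=0$ proves (c).

Under the optimal policy, $\mathbb EV(x^+)\le V(x)-c\tau^*|x|^2+C\tau^*$. For large $|x|$, Jensen's inequality gives $\mathbb Ef(x^+)\le f(x)-c\tau^*|x|$. An $L$-Lipschitz function $\phi$ satisfies $\mathbb Ee^{\phi(Z)}\le e^{\mathbb E\phi(Z)+L^2/2}$ [19]. Here $L^2\le C\tau^*$, so (c) gives
$$\mathbb Ee^{f(x^+)}\le e^{f(x)}-\frac{c\,e^{f(x)}}{1+|x|}+C\,\mathbf 1_{\{|x|\le C\}}.$$
The transition densities are positive, and are uniformly bounded below between bounded sets by (c) and (4). So the chain is irreducible and aperiodic, and balls are small sets. By the drift criterion [20, Ch. 14], an invariant law exists and satisfies $\int e^f/(1+|x|)\,d\pi\le C$. This proves (d). ∎

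### C. Proof of Lemma 3

By (4), the matrices $A^{(\tau)},B^{(\tau)},S^{(\tau)}$, their first two derivatives and $(S^{(\tau)})^{-1}$ are bounded by $\Lambda$ on $[\sigma/2,2\gamma]$. Then (8) follows from
$$e^+=(A^{(\tau)}-B^{(\tau)}K)e+(A^{(\tau)}-A^{(\tilde\tau)})\tilde x+(B^{(\tau)}-B^{(\tilde\tau)})\tilde u+(S^{(\tau)}-S^{(\tilde\tau)})Z.$$

Put $\zeta_0=(\tilde x,\tilde u,\tilde\tau)$ and $\zeta_\pm=\zeta_0\pm(e,-Ke,\delta)$. The reflected wait $\tilde\tau-\delta$ belongs to $\Delta\mathbb N^+$. Thus $G(\zeta_-)\ge0=G(\zeta_0)$. With $H=G+V$,
$$G(\zeta_+)\le\big[H(\zeta_+)+H(\zeta_-)-2H(\zeta_0)\big]-D(\tilde x,x).$$
It suffices to bound the bracket and $|\mathbb ED(\tilde x^+,x^+)|$ by $\Lambda(|e|^2+\delta^2)$.

Let $U(m,S)=\mathbb EV(m+SZ)$. By differentiation of the Gaussian density, its first two derivatives are polylogarithmically bounded whenever $m$, $S$ and $S^{-1}$ are. The bracket is a second difference of $g+U(A^{(\tau)}x+B^{(\tau)}u,S^{(\tau)})$. Writing $\tilde x^+=m_0+S_0Z$ and $x^+=m_1+S_1Z$, we also have
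$$\mathbb ED(\tilde x^+,x^+)=U(m_1,S_1)+U(2m_0-m_1,2S_0-S_1)-2U(m_0,S_0).$$

If $|e|+|\delta|$ is below a suitable inverse power of $\log s$, then $S\ge S_0/2$ along both segments, and Taylor's theorem gives both bounds. Otherwise every term is at most $C(M^2+|e|^2)\le\Lambda(|e|^2+\delta^2)$ in absolute value. ∎

### D. Proof of Lemma 4

At price $\alpha_+$, Lemma 1(c) and (6) give $\alpha_+\lambda\le\rho\le\alpha_+r$. Thus $\lambda\le r$.

For a low price, Itô's formula gives
$$g+\mathbb E[x^{+T}Px^+]-x^TPx=J_c\tau+\mathbb E\int_0^\tau\|u+K_cx(t)\|_R^2\,dt. \tag{18}$$
The last term is at least $\phi(\tau)=\int_0^\tau\operatorname{tr}(K_c^TRK_cW^{(t)})\,dt$. This function is convex, vanishes at $0$, and is positive for $\tau>0$. If $\lambda\le r$, integration against $\pi$ gives
$$\rho\ge J_c+\lambda\phi(1/\lambda)\ge J_c+r\phi(1/r).$$
On the other hand, (18) shows that $K_c$ with a small period $h$ has average running cost at most $J_c+Ch$. Hence $\rho\le J_c+Ch+\alpha/h$, with $C$ independent of the price. Choosing $h$ and then $\alpha_-$ small forces $\lambda>r$ at price $\alpha_-$, uniformly on $\mathcal F$.

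Take a grid from $\alpha_-$ to $\alpha_+$ with mesh at most $1/s$. Move the loops one at a time to the next grid price, completing each round before starting the next. The total rate goes from above $rs$ to at most $rs$, in steps of size at most $C$. This gives the prices. Summing (6) over the loops, with $G\ge0$ and $\alpha_\ell\le\alpha+1/s$, gives (10). ∎

### E. Proof of Lemma 5

(a) A level-$j$ request has $q_{j+1}\le\tilde\tau\le q_j$, where an undefined bound is omitted. If $j'\le j+1$, then
$$\theta_j-\hat\tau\ge3b_j,\qquad \hat\tau-\theta_{j+1}\ge(15\sqrt2-18)b_j\ge3b_j.$$
So the stage is $j$, and $3b_j\ge b_j+b_{j'}$. Otherwise $\hat\tau\ge\tilde\tau>\theta_{j+1}$, so the stage is at most $j$. In this case $2b_{j'}\ge b_j+b_{j'}$, and the excluded set has length at most $4\kappa b_{j'}$. Finally, $\kappa b_\kappa=o(\sigma)$.

(b) Replacing $\tilde\tau$ by $\hat\tau$ changes each loop's rate by a uniform factor $1+o(1)$. Stage $j$ implies level at least $j$, which gives the upper bound on $\nu_j$. Level $j$ has rate at least $\mu_j/2$. By stationarity, requests whose predecessor has level at least $j+2$ have rate at most $\mu_j/4$. The other level-$j$ requests have stage $j$, which gives the lower bound. For the dummies, $\nu_\kappa=\mu_\kappa$.

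Since $\mathbb E\hat\tau\ge c$, the total rate changes by at most $C\kappa\sum_j\mu_jb_j+\mu_\kappa\le\Lambda\sqrt s$.

(c) For $j<\kappa$, the count in (13) is a sum over independent loops. Its summands lie in $[0,C/\sigma]$, and its variance is at most $C\mu_j/\sigma$. Since $\epsilon_j\le\mu_j$, Bernstein's inequality [19] bounds the probability of a deviation $\epsilon_j/2$ by
$$2\exp(-c\sigma\epsilon_j^2/\mu_j)=2e^{-c(\log s)^2}.$$
Take a union bound over endpoints on a grid of mesh $1/s$. Monotonicity covers the other intervals, because rounding changes the mean by $O(1)$. Level counts are treated in the same way, and the dummies have discrepancy at most one.

The weighting by $\hat\tau_0$ has bounded density. The bound on the states therefore follows from Lemma 2(d) and a union bound. ∎

### F. Proof of Theorem 1

Before the stop, only free slots are accepted, and all of them are at or before $t_*+5\gamma$. Later bookings are after $t_*+6\gamma$ and have distinct residues. So there are no conflicts, and the waits lie in the stated range. Round robin is restored before the next epoch.

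Each innovation is standard normal given everything received before its slot. That information also determines which innovation is revealed next. After the hold that follows a loop's last tracking sample, continue its virtual chain with fresh normal vectors. The $Z_{\ell,k}$ are then independent and standard normal. Thus the virtual loops have the law of Section V-B, whatever the bookings are.

Assume from now on that they are regular. We argue by induction over the bookings in real-time order. Step 3 shows that only virtual times in $[-\gamma/2,2T+2\gamma]$ occur, so (13) applies.

**Step 1: Tickets.** Suppose first that Algorithm 1 uses the true counts. For $i<\kappa$, (13) and Lemma 5(b) give
$$|\Psi_i-\Phi_{i+1}|\le2\epsilon_i,\qquad \Phi_{i+1}(t+w_i)-\Phi_{i+1}(t)\ge\nu_{i+1}w_i-\epsilon_{i+1}\ge4\epsilon_i.$$
Consequently,
$$\Psi_i(t)\le\Psi_i(t+w_i),\qquad \Psi_i(t-w_i)\le\Phi_{i+1}(t)\le\Psi_i(t+w_i). \tag{19}$$

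By the first inequality, every cell has enough tickets for its own requests, and the ranges $(\Psi_i(t),\Psi_i(t')]$ are consecutive and disjoint. By the second, each search in Algorithm 1 succeeds. The map $p\mapsto p+N_i(t')$ is a bijection from this range onto the unused tickets of the cell. So different requests receive different slots.

Since $w_j+2\sum_{i<j}w_i\le b_j$, every cell inspected for a stage-$j$ request due at $d$ lies in $[d-b_j,d+b_j]$. Its final ticket satisfies
$$\Phi_0(d-b_j)<p\le\Phi_0(d+b_j). \tag{20}$$

**Step 2: Causality.** Consider a request with stage $j$, start $a$, due time $d$ and a predecessor of stage $j'$. Apart from dummies and the initially drawn past, the counts used for it involve two kinds of requests:

- those of stage below $j$, due by $d+b_j$;
- those due by $d+b_j-2\gamma$.

Take one of them, with start $a^\circ$ and wait $\hat\tau^\circ$. Let $b^\circ$ be the value of $b_i$ at the stage of its predecessor. We claim that
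$$a^\circ+b^\circ\le a-b_{j'}. \tag{21}$$
For the first kind, Lemma 5(a) gives $\hat\tau^\circ\ge\theta_j+b^\circ$ and $\hat\tau\le\theta_j-b_j-b_{j'}$, which imply (21). For the second kind, (21) follows from $\hat\tau+3b_\kappa\le2\gamma$.

If the current request has index $0$, then $a^\circ<0$ and the other request was drawn at the start. Otherwise, suppose that the other request is still unknown. It belongs to another loop, since $a^\circ<a$. That loop must hold a future slot for one of its earlier requests. By (20), and because all waits exceed $b_\kappa$, the ticket of that slot is at most $\Phi_0(a^\circ+b^\circ)$. But the ticket of the current slot exceeds $\Phi_0(a-b_{j'})$. This contradicts (21).

Thus the counts used by the algorithm are the true counts.

**Step 3: Timing errors.** By (13) and Lemma 5(b), for $|t'-t|\le2\gamma$,
$$\big|\Delta(\Phi_0(t')-\Phi_0(t))-(t'-t)\big|\le\Lambda/\sqrt s.$$
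So virtual time runs at $1+o(1)$ times real time, and every request booked before the stop is due before $2T$. By (20), the first waits lie in $[2\gamma-o(1),4\gamma+o(1)]$.

For a later request of level $j$, with a predecessor of level $j'$, apply (20) at both ends. Together with Lemma 5(a), this gives
$$|\delta|\le19\kappa(b_j+b_{j'})+\Lambda/\sqrt s=o(\sigma).$$
Hence the request is accepted, which completes the induction. The level counts and (12) now give
$$\sum\delta^2\le CT\kappa^2\sum_j\mu_jb_j^2+\Lambda T\le\Lambda T.$$

**Step 4: Unused slots.** Let $d_*$ be the largest multiple of $\gamma$ for which ticket $\Phi_0(d_*+\gamma)$ falls before $T-8\gamma$. By (20), all non-dummy requests due in $(0,d_*]$ are served. By (14), their number is at least
$$\Phi_0(d_*+2\gamma)-\Phi_0(2\gamma)-\mu_\kappa d_*\ge rsT-Cs-\Lambda T.$$
Since $s\le CT$, at most $\Lambda T$ slots are unused. ∎

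### G. Proof of Theorem 2

Fix an epoch. Let $\Xi$ be $M$ plus the largest value of $|x|+|Z|$ over all samples in $(0,T+7\gamma]$, where $Z$ is the innovation revealed at the sample. We first show that $\mathbb E\Xi^4\le\Lambda$, uniformly over epochs.

At every sample, $|u+Kx|\le CM$. By Lemma 1(a), a sample at time $t$ satisfies
$$|x(t)|\le C\sum_{t_k\le t}e^{-c(t-t_k)}(M+|Z(t_k)|).$$
Each loop has at most $\Lambda$ samples per unit time. Hence $\Xi\le\Lambda\sum_{i\ge0}e^{-ci}(1+z_i)$, where $z_i$ is the largest $|Z|$ revealed in $(-i-1,T+7\gamma]$. By Gaussian tails and a union bound over slots, the $L^4$ norm of $z_i$ is at most $C\sqrt{\log(s+i)}$. This proves the moment bound.

The tracking samples of a loop are consecutive, and the first has $|e|\le C\Xi$. By (8) and Young's convolution inequality, each loop satisfies
$$\sum_k|e_k|^2\le\Lambda\Xi^2\Big(1+\sum_k\delta_k^2\Big).$$
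Whether a sample is a tracking sample is known at that sample, and so is $\delta$. We may therefore sum (9) and take expectations. The terms in $D$ telescope, leaving at most $C\Xi^2$ per loop. Every other sample has $G\le C\Xi^2$. If there are $n_0$ such samples, then
$$\mathbb E\sum_{\rm epoch}G\le\Lambda\,\mathbb E\Big[\Xi^2\Big(s+n_0+\sum\delta^2\Big)\Big].$$

On the event of Theorem 1, $n_0\le Cs$ and the inner parenthesis is at most $\Lambda T$. It is always at most $Cs^3$. By Cauchy–Schwarz, the complementary event contributes $o(1)$. Thus the expected sum of $G$ is at most $\Lambda T$ per epoch, and so is the expected number of unused slots.

Now sum (6) over the loops and let $t\to\infty$. The cut final holds contribute at most $\Lambda s$, independently of $t$. Using $V\ge0$ and $\alpha_\ell\ge\alpha$, we obtain
$$J_{\rm alg}\le\sum_\ell\rho_\ell-\alpha rs+\Lambda. \tag{22}$$
With (10), this proves the last inequality of the theorem. The other two follow from Theorem 1 and Remark 1. ∎

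### H. Proof of Theorem 3

**Growth of $V$.** For every $\eta>0$ there is $C_\eta$ such that
$$|V(x)-x^TPx|\le\eta|x|^2+C_\eta. \tag{23}$$
For the lower bound, follow the optimal policy to the first sample after $t$. This gives $V(x)\ge x^TP_tx-C(t+1)$. For the upper bound, apply (6) and (18) to the gain $K_c$ with a small period $h$. This gives
$$V(x)\le x^TPx+C(h^2+e^{-ct})|x|^2+C(1+t/h).$$
Take $t$ large and $h$ small.

**Large states need short waits.** Fix $\tau_0\in(0,\gamma]$. Suppose that the noise-free version of the integral in (18) vanishes. Then $u=-K_ce^{(A-BK_c)t}x$ on an interval, and hence for all $t$. Stability forces $u=0$ and $K_cx=0$.

By compactness, the integral is therefore at least $c(|x|^2+|u|^2)$ whenever $|K_cx|\ge|K_c||x|/2$ and $\tau_0\le\tau\le\gamma$. Combine this with (18) and (23), with $\eta$ small. We obtain a unit ball $\mathcal O$, at bounded distance from the origin, such that
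$$G(x,u,\tau)\ge1\quad\text{for all }x\in\mathcal O,\ u,\ \tau\in[\tau_0,\gamma]. \tag{24}$$
The constants in this step also depend on $\tau_0$.

**Fixed schedules.** Consider one loop with deterministic sampling instants. We show that $\mathbb E\sum_{t_k<t}G_k\ge ct$ for large $t$. We may assume that this sum is at most $t$. Then (6) gives $\mathcal J[0,t]\le Ct$.

Divide $[0,t]$ into windows of length $3\gamma$. At least half of them have expected running cost at most $C$. In such a window, $\mathbb E|x|^2\le C$ at all samples in its first $2\gamma$ time units, because $P_\gamma>0$.

A hold of length $\tau>\gamma$ has $G\ge c\tau$ and meets at most $C\tau$ windows. It thus contributes a constant to each window that it meets. In a low-cost window met by no such hold, two consecutive holds start within the first $2\gamma$ time units. There are two cases.

- One of them is shorter than $\tau_0$. By (17), it has $\mathbb EG\ge\alpha_-/2-C\tau_0$. We fix $\tau_0$ so that this is at least $\alpha_-/4$.
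- Both have length at least $\tau_0$. The state at the start of the second is conditionally normal. Its covariance lies between $W^{(\tau_0)}$ and $CI$, and its conditional mean has bounded second moment. It therefore lies in $\mathcal O$ with probability at least $c$, and (24) gives $\mathbb EG\ge c$.

This proves the claim. Summing (6) over the loops gives
$$J_{\rm fix}\ge\sum_\ell\rho_\ell-\alpha rs-r+cs.$$
Comparison with (22) completes the proof. ∎
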